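# Sharp Sobolev rates for $1\le p\le 2$ and the exact consistency range of empirical Bernstein copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sobolev $L^p$-error of the empirical Bernstein copula of degree $m\to\infty$, based on $n$ i.i.d. bivariate observations with continuous marginals. No smoothness of the copula is assumed. For $1\le p\le2$ and $m\le n$, the mean error is at most of the order of the Bernstein approximation error plus $m^{1/4}n^{-1/2}+m/n$. No remainder of smaller order is valid for all copulas. If moreover $m=O(n^{2/3})$, the approximation error plus $m^{1/4}n^{-1/2}$ is the exact order for every copula. The estimator is strongly consistent for all copulas exactly when $m=o(n^2)$ for $1\le p\le2$, and exactly when $m=o(n^{p/(p-1)})$ for $2<p<\infty$.

**Mathematics Subject Classification (2010).** 62H12, 62H20, 62G20

**Keywords.** Bernstein estimator, empirical beta copula, Sobolev convergence, optimal rate

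## 1. Introduction

By Sklar's Theorem [16], the dependence between two continuous random variables is carried by their copula. The measures of complete dependence in [3, 15, 18] are functions of the partial derivatives of this copula, and they are not continuous under uniform convergence. Plug-in estimation of these measures therefore calls for a copula estimator that converges in a Sobolev distance.

A natural candidate is the empirical Bernstein copula $C_{m,n}$ of degree $m$ [5, 12]. Saekow and Tasena [11] bounded its Sobolev $L^p$-error, for every copula $C$, by a multiple of
$$\|B_m(C)-C\|_p+\Big(\frac{m\ln\ln n}{n}\Big)^{1/(4p)},$$
where $B_m(C)$ is the Bernstein approximation of $C$. Their argument in fact gives the exponent $1/(2p)$. They deduced consistency for $m=o(n/\ln\ln n)$.

Several related results are known. Janssen, Swanepoel and Veraverbeke [6] studied the derivative of $C_{m,n}$ for smooth copulas, where the stochastic order $m^{1/4}n^{-1/2}$ already appears. Junker, Griessenberger and Trutschnig [7] proved Sobolev $L^1$-consistency of the checkerboard estimator with resolution $n^s$, $s<1/2$. For Bernstein degrees in the same range, Schärer and Trutschnig [13] proved uniform convergence of the derivative when the Markov kernel is continuous, and left the rate open. Ansari and Wiesel [1] obtained the mean $L^1$-rate $n^{-1/3}$ for the checkerboard estimator when the kernel is Lipschitz.

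Here we find the best possible remainder in the mean bound of [11] for $1\le p\le2$. This range contains the two norms used by the dependence measures. For every copula, and $m\to\infty$ with $m\le n$,
$$\mathbb E\|C_{m,n}-C\|_p=O\Big(\|B_m(C)-C\|_p+\frac{m^{1/4}}{\sqrt n}+\frac mn\Big).$$
An almost sure version holds with logarithmic factors (Theorem 3.4). Neither of the last two terms can be lowered (Theorem 4.3). The term $m/n$ comes from the use of ranks, and it dominates $m^{1/4}n^{-1/2}$ beyond $m=n^{2/3}$. Up to that degree, the bound is two-sided for each individual copula (Theorem 4.2).

We also determine, for every $1\le p<\infty$, the diverging degrees that give consistency for all copulas (Theorem 4.4). They include $m=n$, the empirical beta copula of [14]. For $p>2$ we improve the remainder of [11], but we do not determine the optimal one.

As in [6, 17], we separate the oscillation of the empirical process from the displacement of the sample quantiles. The main step is to control the second effect by the approximation error alone. To do so we bound derivatives of $B_m(C)$ by its error at the single degree $m$, in the spirit of the strong converse inequalities of Ditzian and Ivanov [4].

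Section 2 collects notation and tools. Section 3 proves the upper bounds. Section 4 proves their sharpness and gives the consistency range and the choice of degree.

## 2. Basic concepts and notation

Let $\mathbb I=[0,1]$ and $\Pi(u,v)=uv$. Let $C$ be a copula with associated measure $\mu$. The estimator depends only on ranks, so we may assume that the observations $(U_k,V_k)$ are i.i.d. with law $\mu$. Their empirical measure is $\mu_n$, with distribution function $H_n$. Write $U_{(k)},V_{(k)}$ for the order statistics, $V_{[k]}$ for the observation paired with $U_{(k)}$, and $R_k$ for the rank of $V_{[k]}$. The empirical copula is
$$C_n(u,v)=\frac1n\sum_{k=1}^n1\{k\le nu,\ R_k\le nv\}.$$

Let $m\ge2$, $P_{i,k}(u)=\binom ki u^i(1-u)^{k-i}$ and $P_i=P_{i,m}$. For an array $a$, put
$$B_m(a)(u,v)=\sum_{i,j=0}^m a_{ij}P_i(u)P_j(v).$$
A function is identified with its values at $(i/m,j/m)$, and $C_{m,n}=B_m(C_n)$.

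We write $|f|_p$ for the Lebesgue $L^p$-norm and $\|A\|_p=|\partial_uA|_p$ for the Sobolev norm of [11]. The dependence measures of [18] and [3] are
$$\zeta_1(C)=3\|C-\Pi\|_1,\qquad r(C)=6\|C\|_2^2-2 .$$

Let $K(u,\cdot)$ be the conditional distribution function of $V$ given $U=u$. Then $K=\partial_uC$ a.e. and $\int K(u,v)\,du=v$. Given all the $U_k$, the $V_{[k]}$ are independent with distribution functions $K(U_{(k)},\cdot)$. Put
$$g=\partial_uB_m(C),\quad \hat g=\partial_uC_{m,n},\quad b_p=|g-K|_p,\quad \sigma=\frac{m^{1/4}}{\sqrt n},\quad \rho=\sigma+\frac mn .$$
If $m\le n$, each column of the grid contains at most $n/m+1$ ranks, so $0\le\hat g\le2$.

The symbol $\lesssim$ hides an absolute constant. The symbols $O$ and $\asymp$ refer to $n\to\infty$, and their constants may depend on $C$, $p$ and the sequence $m=m(n)$. The result to be improved is the following.

**Theorem 2.1** ([11, Theorem 3.2]). *For every copula, $\|C_{m,n}-C\|_p=O\big(b_p+(m\ln\ln n/n)^{1/(4p)}\big)$ almost surely and in mean as $m,n\to\infty$.*

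We use the Bernstein and Kantorovich operators
$$Bf=\sum_{j=0}^m f(j/m)P_j,\qquad Lf=\sum_{i=0}^{m-1}P_{i,m-1}\;m\!\int_{i/m}^{(i+1)/m}\!f .$$
Both are positive and preserve constants. Also $L$ preserves integrals and $(Bf)'=Lf'$. Let $T=L\otimes B$ and $S=L\otimes L$, the first factor acting on $u$. Then $g=TK$, and $\partial_vTf=S\partial_vf$ for smooth $f$. Finally, set
$$\varphi(u)=\sqrt{u(1-u)},\qquad\varphi_i=\varphi(i/m),\qquad\kappa=m\max_iP_{i,m-1}.$$

**Lemma 2.2.** *We have*
$$\sum_i|P_i'|\le\min\Big(2m,\frac{\sqrt m}\varphi\Big),\quad \kappa\le\min\Big(m,\frac{\sqrt m}\varphi\Big),\quad\int\kappa\le\pi\sqrt m,\quad \sum_i\varphi_i^2P_i\le\varphi^2. \tag{2.1}$$
*For bounded $f$, and also with $S$ in place of $T$,*
$$\max\big\{\varphi(u)^2(\partial_uTf)^2,\ \varphi(v)^2(\partial_vTf)^2\big\}\le m\big(T(f^2)-(Tf)^2\big). \tag{2.2}$$
*If the functions $a_{ij}$ vanish for $i\in\{0,m\}$, and $Z_i\sim\mathrm{Beta}(i,m-i)$, then*
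$$\iint\Big(\sum_{i,j}a_{ij}(u)P_i'(u)P_j(v)\Big)^2du\,dv\le\frac1m\sum_{0<i<m}\sum_j\frac{\mathbb E\,a_{ij}(Z_i)^2}{\varphi_i^2}. \tag{2.3}$$

*Proof.* Since $P_{i,k}'=(i-ku)P_{i,k}/\varphi^2$, the Cauchy–Schwarz inequality gives
$$\varphi^2\Big(\sum_ia_iP_{i,k}'\Big)^2\le m\sum_i(a_i-z)^2P_{i,k}\qquad(k\le m,\ z\in\mathbb R).$$
With Jensen's inequality this gives (2.2). It also gives (2.3), because $\int P_j=1/(m+1)$ and $m\varphi_i^2P_i/\varphi^2$ is the density of $Z_i$. For (2.1), take $a_i=\pm1$ and $z=0$. Then use $P_i'=m(P_{i-1,m-1}-P_{i,m-1})$, which implies $\kappa\le\sum|P_i'|$, and the concavity of $\varphi^2$. ∎

We say that a random variable $Z$ has *scale* $\tau$ if $\mathbb Ee^{|Z|/\tau}\le3$. A constant in $[-\tau,\tau]$ has scale $\tau$, and scales add under sums. Moreover,
$$\mathbb P(|Z|\ge z)\le3e^{-z/\tau},\qquad \mathbb E|Z|^k1\{|Z|\ge z\}\lesssim\tau^ke^{-z/(2\tau)}\quad(k\le4). \tag{2.4}$$

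**Lemma 2.3.** *(a) Let $Z$ be the $k$-th order statistic of $\nu$ independent uniform variables. If $|k-\nu s|\le1$ and $\nu\varphi(s)^2\ge1/4$, then $Z-s$ has scale $A_0\varphi(s)/\sqrt\nu$, where $A_0$ is absolute.*

*(b) Let $\mathcal C=\{i:\varphi_i^2\ge m^{-1/2}\}$ and $0<\tau\lesssim m^{-1/2}$. For $s\in\mathbb I$,*
$$\sum_{i\in\mathcal C}\frac\tau{\varphi_i}e^{-|s-i/m|/(\tau\varphi_i)}\lesssim m^{1/4}\tau+m\tau^2,\qquad \sum_{i\in\mathcal C}\tau\varphi_ie^{-|s-i/m|/(\tau\varphi_i)}\lesssim\varphi(s)^2+m^{-2}. \tag{2.5}$$

*Proof.* (a) Let $q=\nu\varphi(s)^2$ and $x\ge4$. If $\nu|Z-s|>x\sqrt q$, then one of two binomial variables, each with variance at most $q+x\sqrt q$, deviates from its mean by at least $x\sqrt q/2$. By Bernstein's inequality, this has probability at most $2e^{-x/21}$.

(b) Indices with $\varphi(s)/2\le\varphi_i\le2\varphi(s)$ occur only if $\varphi(s)\ge m^{-1/4}/2$. Their exponentials sum to $\lesssim1+m\tau\varphi(s)$. For every other $i\in\mathcal C$ we have $|s-i/m|\ge|\varphi(s)^2-\varphi_i^2|\ge\frac34\varphi_i^2$, so the exponential is $\lesssim m^{-3}$. Both bounds follow. ∎

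We also need three published results.

**Theorem 2.4.** *(a) [19, Theorems 2.6.7 and 2.14.1] For a strip $J\subset\mathbb I^2$, with the supremum over rectangles $R\subset J$,*
$$\mathbb E\sup_R|\mu_n(R)-\mu(R)|^4\lesssim n^{-2}\,\mathbb E\mu_n(J)^2 .$$

*(b) (Talagrand's inequality; see [8].) Let $Z=\sup_f|\int f\,d(\mu_n-\mu)|$ over a countable class with $|f|\le M$ and $\int f^2d\mu\le v$. With probability at least $1-e^{-x}$, we have $Z\lesssim\mathbb EZ+\sqrt{vx/n}+Mx/n$.*

*(c) [2] Almost surely,*
$$\limsup_{n\to\infty}\ \max_k\frac{\sqrt n\,|U_{(k)}-k/n|}{\varphi(k/n)\sqrt{\ln\ln n}}\le4,$$
*where the maximum is over $25\ln\ln n\le k\le n-25\ln\ln n$.*

## 3. Sobolev convergence of the Bernstein estimator

Throughout this section $m\le n$. For $0<i<m$, let $x_i=U_{(\lfloor ni/m\rfloor)}$ and $y_i=V_{(\lfloor ni/m\rfloor)}$. Let $x_0=y_0=0$ and $x_m=y_m=1$. Put
$$\alpha_i=x_i-i/m,\qquad\beta_i=y_i-i/m,\qquad\alpha^*=\sum_i\alpha_iP_i' .$$
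By Lemma 2.3(a), $\alpha_i$ and $\beta_i$ have scale $A_0\varphi_i/\sqrt n$ for $0<i<m$. Since $C_n(i/m,j/m)=H_n(x_i,y_j)$, we have $C_{m,n}-B_m(C)=N+Q$, where
$$N=B_m\big((H_n-C)(x_i,y_j)\big),\qquad Q=B_m\big(C(x_i,y_j)-C(i/m,j/m)\big).$$

**Lemma 3.1.** *We have $\mathbb E(\|N\|_2+|\alpha^*|_2)^2\lesssim\sigma^2$. Almost surely, for all large $n$ such that $|\alpha_i|\le\varphi_i/\sqrt m$ for every $i$,*
$$\|N\|_2+|\alpha^*|_2\lesssim\rho+\sqrt{\ln n/n}.$$

*Proof.* Let $E_n=H_n-C$ and $h=\varphi/\sqrt m+1/m$. Define
$$W(u)=\sup_{x,y}\frac{|E_n(x,y)-E_n(u,y)|}{h(u)+|x-u|},\qquad \Lambda(u)=\sum_i|P_i'(u)|\big(h(u)+|x_i-u|\big).$$
As $\sum P_i'=0$, we have $|\partial_uN(u,v)|\le W(u)\Lambda(u)$ for all $v$. Also $|\alpha_i+E_n(x_i,1)|\le1/n$, and $\sum|P_i'|\le3/h$ by (2.1). Hence
$$|\alpha^*|\le W\Lambda+\frac3{nh}.$$
Since $h^{-2}\le m^{3/2}/\varphi$, we have $|1/h|_2\lesssim m^{3/4}$. So the last term has $L^2$-norm $\lesssim\sigma$.

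Next, $\sum|P_i'(u)||i/m-u|=1$. By Cauchy–Schwarz and (2.1), $\sum|P_i'|\varphi_i\le\sqrt m$. Thus $\mathbb E\Lambda(u)^4\lesssim1$, and $\Lambda\le5$ whenever all $|\alpha_i|\le\varphi_i/\sqrt m$.

For $a\ge1/n$, Theorem 2.4(a) shows that the supremum of $|E_n(x,y)-E_n(u,y)|$ over $|x-u|\le a$ and all $y$ has fourth moment $\lesssim(a/n)^2$. Summing over $a=2^kh(u)$, $k\ge0$, by Minkowski's inequality gives $\mathbb EW(u)^4\lesssim(nh(u))^{-2}$. Therefore
$$\mathbb E|W|_2^2+\mathbb E|W\Lambda|_2^2\lesssim\int\frac{du}{nh(u)}\le\pi\sigma^2 .$$
This proves the first claim.

For the second, write $|W|_2=\sup_f|\int f\,d(\mu_n-\mu)|$, where
$$f(s,z)=\int\psi(u)\,\frac{(1\{s\le x(u)\}-1\{s\le u\})\,1\{z\le y(u)\}}{h(u)+|x(u)-u|}\,du .$$
Here $\psi,x,y$ range over step functions with rational data, with $|\psi|_2\le1$ and $x,y$ taking values in $\mathbb I$. We have $|f|\le|1/h|_2\lesssim m^{3/4}$. For $\chi\ge0$, with $\mathcal M$ the Hardy–Littlewood maximal operator,
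$$\int\chi(s)\sup_z|f(s,z)|\,ds\le\int|\psi|\,\mathcal M\chi\lesssim|\chi|_2 .$$
Hence $\int f^2d\mu\lesssim1$. Theorem 2.4(b) with $x=2\ln n$ and the Borel–Cantelli lemma give, eventually,
$$|W|_2\lesssim\sigma+\sqrt{\ln n/n}+m^{3/4}\ln n/n .$$
The last term is at most $m/n$ if $m\ge\ln^4n$. Otherwise it is at most $\sigma$ for large $n$. ∎

The next lemma turns the approximation error into bounds on derivatives. Let $c=\partial_vg$ be the density of $B_m(C)$.

**Lemma 3.2.** *For every copula,*
$$|\varphi(u)\partial_ug|_2^2\le2mb_1+1,\qquad |\varphi(v)c|_4^2\lesssim mb_2+m^{1/4}. \tag{3.1}$$
*If $C\ne\Pi$, then $\liminf_{m\to\infty}mb_1>0$.*

*Proof.* Let $f=K-v$, so that $Tf=g-v$. The function $\psi(v)=\int f^2du=\int K^2du-v^2$ is 2-Lipschitz and vanishes at $0$ and $1$. Integrating (2.2) gives
$$|\varphi(u)\partial_ug|_2^2\le\Big(\sum_{j=1}^m\psi(j/m)-m\int\psi\Big)+m\iint\big(f^2-(Tf)^2\big)\le\int\{mv\}\psi'(v)\,dv+2mb_1,$$
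where $\{\cdot\}$ is the fractional part. The last integral is at most $1$, which proves the first bound.

That integral also tends to $\frac12\int\psi'=0$. So if $mb_1\to0$ along a subsequence, then $g\to K$ in $L^1$ and $\varphi\partial_ug\to0$ in $L^2$ along it. Then $K$ does not depend on $u$, and $C=\Pi$.

We turn to the second bound. In the rest of the proof $\varphi=\varphi(v)$ and $M=mb_2+m^{1/4}$. The uniform marginals give $0\le c\le\min(\kappa(u),\kappa(v))$. Since $\int c\,dv=1$, it follows that $|c|_2^2\le\pi\sqrt m$.

Let $e=g-K$, which vanishes at $v=0$ and $v=1$. Since $K$ is nondecreasing in $v$, comparison with the two neighbouring cells gives
$$|e(u,j/m)|\le\int_{(j-1)/m}^{(j+1)/m}\big(m|e(u,v)|+c(u,v)\big)\,dv\qquad(0<j<m).$$
Consequently
$$\iint T(e^2)=\frac1{m+1}\sum_j\int e(u,j/m)^2du\lesssim\frac{M^2}{m^2}.$$
Put $\tilde g=Tg$ and $\tilde c=\partial_v\tilde g=Sc$. Then $\tilde g-g=Te$, so Jensen's inequality and (2.2) yield
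$$|\tilde g-g|_2\lesssim M/m,\qquad|\varphi(\tilde c-c)|_2^2\lesssim M^2/m,\qquad|\tilde c|_2\le|c|_2\lesssim M. \tag{3.2}$$

The density $mP_{i,m-1}$ has its mean in $[i/m,(i+1)/m]$, and $\varphi^2$ is concave and 1-Lipschitz. Thus $\int\varphi^2Lk\le\int(\varphi^2+1/m)k$ for every function $k\ge0$. Let $Y=|\varphi^2\partial_v\tilde c|_2$. By (2.2) for $S$ and an integration by parts,
$$
\begin{aligned}
Y^2&\le m\iint\varphi^2\big(S(c^2)-\tilde c^2\big)\le|c|_2^2+m\iint\varphi^2(c^2-\tilde c^2)\\
&=|c|_2^2+m|\varphi(\tilde c-c)|_2^2+2m\iint(\tilde g-g)\,\partial_v(\varphi^2\tilde c)\lesssim M^2+MY .
\end{aligned}
$$
Hence $Y\lesssim M$. As $0\le\tilde g\le1$, the usual Gagliardo–Nirenberg integration by parts gives
$$|\varphi\tilde c|_4^4=-\iint\tilde g\,\partial_v(\varphi^4\tilde c^3)\le|\varphi\tilde c|_4^2\,\big(3Y+2|\tilde c|_2\big).$$
So $|\varphi\tilde c|_4^2\lesssim M$.

Finally, $\tilde c$ is the density of $B_m(B_m(C))$, so both $\varphi c$ and $\varphi\tilde c$ lie in $[0,\sqrt m]$. By (3.2), $|\varphi(\tilde c-c)|_4^4\le m|\varphi(\tilde c-c)|_2^2\lesssim M^2$. The triangle inequality completes the proof. ∎

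We now bound $Q$. The next lemma assumes no independence, and it also applies to deterministic points.

**Lemma 3.3.** *Let $1\le p\le2$ and $0<t\le m^{-1/2}$. Let $x_i,y_i$ be any $\mathbb I$-valued random variables with $x_0=y_0=0$ and $x_m=y_m=1$, such that $\alpha_i,\beta_i$ have scale $t\varphi_i$ for $0<i<m$. Put $\rho_t=m^{1/4}t+mt^2$ and $\bar b=b_p+1/m$. Then*
$$(\mathbb E\|Q\|_p^2)^{1/2}\lesssim(\mathbb E|\alpha^*|_2^2)^{1/2}+\rho_t+\rho_t^{1/3}\bar b^{2/3}.$$
*For $C=\Pi$, the last term can be omitted.*

*Proof.* If $C=\Pi$, then $\partial_uQ=\alpha^*(u)\sum y_jP_j(v)+\sum\beta_jP_j(v)$, and the claim is immediate.

In general, let $I_i$ be the interval between $i/m$ and $x_i$, and $J_j$ the interval between $j/m$ and $y_j$. Then $Q=Q_1+Q_2+Q_3$, where the three polynomials have the coefficients
$$\pm\mu(I_i\times J_j),\qquad \int_{i/m}^{x_i}K(s,j/m)\,ds,\qquad C(i/m,y_j)-C(i/m,j/m),$$
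respectively.

*Step 1: the term $Q_1$.* Only $0<i,j<m$ contribute. Use $\mu(I_i\times J_j)\le|\alpha_i|$, Cauchy–Schwarz and (2.4) to get
$$\sum_j\mathbb E\mu(I_i\times J_j)^2\lesssim t\varphi_i\int e^{-|s-i/m|/(4t\varphi_i)}\sum_je^{-|y-j/m|/t}\,\mu(ds,dy)\lesssim t^2\varphi_i^2(1+mt).$$
By (2.3), $\mathbb E\|Q_1\|_2^2\lesssim t^2(1+mt)\lesssim\rho_t^2$.

*Step 2: the term $Q_2$.* The coefficients with $j=0$ vanish. For $1\le j\le m$, put
$$\gamma_j(s)=m\int_{(j-1)/m}^{j/m}g(s,v)\,dv,\qquad e_j=K(\cdot,j/m)-\gamma_j .$$
Then $0\le\gamma_j\le1$ and $|\gamma_j'|\le m$. The map $v\mapsto K(\cdot,v)$ is 1-Lipschitz into $L^1$. Together with (3.1), this gives
$$\frac1m\sum_j|e_j|_2^2\le\frac1m\sum_j|e_j|_1\le\bar b,\qquad\frac1m\sum_j|\varphi\gamma_j'|_2^2\le2m\bar b. \tag{3.3}$$
Let $a_{ij}(u)=\int_{i/m}^{x_i}(K(s,j/m)-\gamma_j(u))\,ds$. Then $\partial_uQ_2$ differs from $\sum a_{ij}(u)P_i'(u)P_j(v)$ by at most $|\alpha^*(u)|$. We apply (2.3), taking the $Z_i$ independent of all other variables.

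There are at most $4\sqrt m$ indices $0<i<m$ outside $\mathcal C$. Since $|a_{ij}|\le|\alpha_i|$, their total contribution is $\lesssim\sqrt m\,t^2$.

For $i\in\mathcal C$, let $\ell_i=|\alpha_i|+|Z_i-i/m|$. By Lemma 2.3(a), $\ell_i$ has scale $\lesssim\varphi_i/\sqrt m$. By Cauchy–Schwarz,
$$a_{ij}(Z_i)^2\le2|\alpha_i|\int_{I_i}e_j^2+4\alpha_i^2\ell_i\int_{|s-i/m|\le\ell_i}\gamma_j'(s)^2\,ds .$$
Let $\tau$ be a large absolute multiple of $m^{-1/2}$. Then (2.4) gives
$$\frac{\mathbb Ea_{ij}(Z_i)^2}{\varphi_i^2}\lesssim\int e_j(s)^2\frac t{\varphi_i}e^{-|s-i/m|/(2t\varphi_i)}ds+t^2\int\gamma_j'(s)^2\,\tau\varphi_ie^{-|s-i/m|/(\tau\varphi_i)}ds .$$
By (2.5), the sum over $i\in\mathcal C$ is $\lesssim\rho_t|e_j|_2^2+t^2(|\varphi\gamma_j'|_2^2+1)$. Averaging over $j$ and using (3.3), we obtain
$$\mathbb E\|Q_2\|_2^2\lesssim\mathbb E|\alpha^*|_2^2+\rho_t^2+\rho_t\bar b .$$
This suffices, because $(\rho_t\bar b)^{1/2}\le\rho_t+\rho_t^{1/3}\bar b^{2/3}$.

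*Step 3: the term $Q_3$.* Let
$$G(u,y)=m\sum_{i=0}^{m-1}P_{i,m-1}(u)\big(C(\tfrac{i+1}m,y)-C(\tfrac im,y)\big).$$
This is a distribution function in $y$. Its density $G'$ satisfies $G'(u,y)\le\kappa(u)$ and $\int G'(u,y)\,du=1$. We have
$$\partial_uQ_3=\sum_jP_j(v)\big(G(u,y_j)-G(u,j/m)\big).$$
By Minkowski's inequality and (2.4), $(\mathbb E\|Q_3\|_p^2)^{1/2}\lesssim|D|_p$, where
$$D(u,v)=\sum_{0<j<m}P_j(v)\int e^{-|y-j/m|/(2t\varphi_j)}G'(u,y)\,dy .$$
Directly from this formula and (2.1),
$$D\le4t\varphi(v)\kappa(u),\qquad\int D\,du\le4t\varphi(v),\qquad\int D\,dv\lesssim t+\frac1m. \tag{3.4}$$
If $mt\ge1$, then $|D|_2^2\lesssim t^2\int\kappa\lesssim\rho_t^2$, and we are done. Assume from now on that $mt<1$.

We claim that
$$D\lesssim\frac{c+1}m\qquad\text{whenever }\varphi(v)^2\ge m^{-1/2}. \tag{3.5}$$
Let $\Delta_l=G(u,\frac{l+1}m)-G(u,\frac lm)$. Then $\sum\Delta_l=1$ and $c=m\sum\Delta_lP_{l,m-1}(v)$. As $2t\varphi_j<1/m$,
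$$D\lesssim\sum_l\Delta_l\sum_jP_j(v)e^{-|l-j|}.$$
Put $q=m\varphi(v)^2\ge\sqrt m$. In the inner sum, the terms with $|j-mv|>q/8$ total $\lesssim q^{-2}\le1/m$, because the fourth central binomial moment is at most $3q^2+q$. The terms with $|l-j|>q/8$ total at most $e^{-q/8}\lesssim1/m$.

For the remaining terms, every integer between $j$ and $l$ is within $q/4$ of $mv$. In that range, ratios of consecutive $P_k(v)$ lie in $[3/5,5/3]$, and $P_l(v)\le\frac43P_{l,m-1}(v)$. So $P_j(v)\lesssim2^{|l-j|}P_{l,m-1}(v)$. Summing over $j$ proves (3.5).

By (3.4) and $\kappa\le m$, the region $\varphi(v)^2<m^{-1/2}$ contributes $\lesssim t^2$ to $|D|_2^2$. On the rest of the square we use (3.5), Hölder's inequality, (3.4) and (3.1):
$$\iint D^2\lesssim m^{-4/3}\Big(\iint\frac D{\varphi(v)^2}\Big)^{2/3}|\varphi(v)(c+1)|_4^{4/3}\lesssim\Big(\frac{tb_2}m+\frac{m^{1/4}t}{m^2}\Big)^{2/3}.$$
Since $|g-K|\le1$ and $\bar b\ge1/m$, we have $b_2\le b_p^{p/2}\le\bar b\,m^{1-p/2}$. With $\Gamma=\rho_t+\rho_t^{1/3}\bar b^{2/3}$, it follows that
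$$|D|_2\lesssim\Gamma\max\big(1,m^{(3-2p)/12}\big),\qquad|D|_1\le2t\le2\Gamma m^{-1/4}.$$
If $p\ge3/2$, then $|D|_p\le|D|_2\lesssim\Gamma$. If $p<3/2$, then
$$|D|_p\le|D|_{3/2}\le|D|_1^{1/3}|D|_2^{2/3}\lesssim\Gamma m^{-1/12+1/18}\le\Gamma .$$
This completes the proof. ∎

**Theorem 3.4.** *Let $1\le p\le2$ and $2\le m\le n$. There is an absolute constant $A$ such that, for every copula and every $0<\varepsilon\le1$,*
$$\big(\mathbb E\|C_{m,n}-B_m(C)\|_p^2\big)^{1/2}\le\varepsilon\Big(b_p+\frac1m\Big)+\frac A{\varepsilon^2}\Big(\frac{m^{1/4}}{\sqrt n}+\frac mn\Big). \tag{3.6}$$
*For each fixed copula, as $m\to\infty$,*
$$\big(\mathbb E\|C_{m,n}-C\|_p^2\big)^{1/2}=O\Big(\|B_m(C)-C\|_p+\frac{m^{1/4}}{\sqrt n}+\frac mn\Big), \tag{3.7}$$
*and almost surely*
$$\|C_{m,n}-C\|_p=O\Big(\|B_m(C)-C\|_p+m^{1/4}\sqrt{\frac{\ln\ln n}n}+\frac{m\ln\ln n}n+\sqrt{\frac{\ln n}n}\Big). \tag{3.8}$$

*Proof.* Take $t=A_0/\sqrt n$. If $mt^2>1$, then $\rho\gtrsim1$, and (3.6) and (3.7) follow from $0\le\hat g\le2$. Otherwise, Lemmas 3.1 and 3.3 bound the left side of (3.6) by a constant multiple of $\rho+\rho^{1/3}\bar b^{2/3}$. Young's inequality gives (3.6).

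If $C\ne\Pi$, then $1/m=O(b_p)$ by Lemma 3.2. If $C=\Pi$, the term with $\bar b$ is absent. This proves (3.7).

For (3.8), take $t=10\sqrt{\ln\ln n/n}$. Again the bound is trivial for those $n$ with $mt^2>1$. For all other large $n$, Theorem 2.4(c) gives $|\alpha_i|,|\beta_i|\le t\varphi_i$ for every $i$, almost surely. Apply Lemma 3.3 to the realized points, and use the second part of Lemma 3.1. The term $1/m$ is removed as before. ∎

**Remark 3.5.** For $2<p<\infty$ and $m\le n$, a short argument improves the exponent in Theorem 2.1. Let $d=\sup|C_n-C|$. By (2.1),
$$\|C_{m,n}-B_m(C)\|_p^p\le\int\min\big(2,\sqrt m\,d/\varphi\big)^p=O(md^2).$$
Since $d\le3\sup|H_n-C|+2/n$, Theorem 2.4(a) gives $\mathbb Ed^2\lesssim1/n$. Also $d=O(\sqrt{\ln\ln n/n})$ almost surely [5, Lemma 1]. The remainder is thus $(m/n)^{1/p}$ in mean and $(m\ln\ln n/n)^{1/p}$ almost surely. We do not claim that these bounds, or the logarithms in (3.8), are optimal.

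## 4. Sharpness and choice of the degree

In this section $m$ may exceed $n$ unless stated otherwise. We use the beta mixture form of the estimator, as in [14]. Let $i_k=\lceil mk/n\rceil$, and let $\Psi_k$ be the $\mathrm{Beta}(i_k,m+1-i_k)$ distribution function. Put $w_k=\Psi_k'/n$ and $w=\sum_kw_k$. Since $\Psi_k=\sum_{i\ge i_k}P_i$,
$$\hat g(u,v)=\sum_{k=1}^nw_k(u)\Psi_{R_k}(v),\qquad \int w_k=\frac1n,\qquad 0\le w_k\le\frac\kappa n .$$
The mean of $\Psi_k$ is within $1/(m+1)$ of $k/n$, and its variance is at most $1/(4m)$. Hence
$$\int(s-k/n)^2\,d\Psi_k(s)\le\frac1{2m}. \tag{4.1}$$

**Lemma 4.1.** *There are absolute constants $a,A>0$ such that, for all $m,n$ and $C$,*
$$\mathbb E\|C_{m,n}-C\|_1\ge a\,(1-r(C))\min(\sigma,1)-A/\sqrt n .$$
*If $r(C)=1$ and $m\le n$, then $\|C_{m,n}-C\|_1\gtrsim m^{-1/2}$.*

*Proof.* We have $\int\hat g\,dv=w-\sum_kw_k\,i_{R_k}/(m+1)$. Let $Y_k=\lceil mV_{[k]}\rceil$. The integers $i_{R_k}$ and $Y_k$ count the $0\le j<m$ with $R_k>nj/m$ and with $V_{[k]}>j/m$, respectively.

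For fixed $j$, these two conditions disagree for exactly $|nH_n(1,j/m)-\lfloor nj/m\rfloor|$ indices $k$. This number has mean at most $2\sqrt n$. So replacing $i_{R_k}$ by $Y_k$ changes $\int\hat g\,dv$ by at most $2/\sqrt n$ in expected $L^1$-norm.

Given the $U_k$, let the $Y_k'$ be independent copies of the $Y_k$, and put $\xi_k=(Y_k-Y_k')/(m+1)$. Symmetrization and Khintchine's inequality give
$$\mathbb E\|C_{m,n}-C\|_1+\frac2{\sqrt n}\ge\frac12\int\mathbb E\Big|\sum_kw_k\xi_k\Big|\,du\gtrsim\int\mathbb E\Big(\sum_kw_k^2\xi_k^2\Big)^{1/2}du .$$
For each $u$, keep only the indices with $|k/n-u|\le m^{-1/2}$. There are at most $3/\min(\sigma^2,1)$ of them. By (4.1), each $w_k$ has mass at least $1/(2n)$ on $\{u:|k/n-u|\le m^{-1/2}\}$. By Cauchy–Schwarz, the last integral is therefore
$$\gtrsim\min(\sigma,1)\,\frac1n\sum_k\mathbb E|\xi_k|\ge\min(\sigma,1)\Big(\mathbb E|V-V'|-\frac2m\Big),$$
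where $V,V'$ are conditionally independent copies given $U$. Now $\mathbb E|V-V'|=2\iint K(1-K)=(1-r(C))/3$ and $\sigma/m\le n^{-1/2}$. The first claim follows.

If $r(C)=1$, then for a.e. $u$ the function $K(u,\cdot)$ jumps from $0$ to $1$ at a point $\chi(u)$, and $\chi(U)$ is uniform. For $m\le n$ we have $\partial_v\hat g\le w(u)\kappa(v)\le6\sqrt m$ when $v\in[3/16,13/16]$. Suppose $\chi(u)\in[1/4,3/4]$ and $0<z\le1/(24\sqrt m)$. Then the values of $|\hat g-K|$ at $(u,\chi(u)\pm z)$ sum to at least $1/2$. Integrating over $z$ and $u$ proves the second claim. ∎

**Theorem 4.2.** *Let $1\le p\le2$, $m\to\infty$ and $m=O(n^{2/3})$. For every copula,*
$$\mathbb E\|C_{m,n}-C\|_p\asymp\|B_m(C)-C\|_p+\frac{m^{1/4}}{\sqrt n}.$$

*Proof.* Here $\rho=O(\sigma)$, so the upper bound is (3.7). Write $\mathcal R$ for the left side. Since $n^{-1/2}=o(\sigma)$ and $\sigma=O(m^{-1/2})$, Lemma 4.1 gives $\sigma=O(\mathcal R)$, both when $r(C)<1$ and when $r(C)=1$.

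If $C=\Pi$, then $b_p=0$ and we are done. Otherwise, Lemma 3.2 lets us fix $\varepsilon$ with $\varepsilon(b_p+1/m)\le b_p/2$ for large $n$. Then (3.6) gives $b_p\le\mathcal R+b_p/2+O(\sigma)$, so $b_p=O(\mathcal R)$. ∎

The next theorem identifies all remainders that are admissible in mean. Taking $\delta_n=\sigma$ in it shows that, among degrees $m\le n$, the range in Theorem 4.2 cannot be enlarged.

**Theorem 4.3.** *Let $1\le p\le2$, $m\to\infty$, $m\le n$ and $\delta_n>0$. The bound*
$$\mathbb E\|C_{m,n}-C\|_p=O\big(\|B_m(C)-C\|_p+\delta_n\big)$$
*holds for every copula if and only if $m^{1/4}/\sqrt n+m/n=O(\delta_n)$.*

*Proof.* Sufficiency is (3.7). Conversely, assume the bound for every copula. Lemma 4.1 for $\Pi$ gives $\sigma=O(\delta_n)$. Suppose that $\delta_n=o(m/n)$ along a subsequence. Then $m/\sqrt n\to\infty$ along it. We derive a contradiction using Baire's theorem and Le Cam's two-point method.

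Let $\Theta$ be the set of continuous functions $\theta:\mathbb I\to[-\frac12,\frac12]$ with $\theta(1-u)=-\theta(u)$. It is complete in the uniform metric. Let $C_\theta$ be the copula with density $1+\theta(u)(1-2v)$, a copula with quadratic sections in the sense of [10]. For this copula,
$$K=v+\theta(u)\varphi(v)^2,\qquad g=v+(1-1/m)\,L\theta(u)\,\varphi(v)^2 .$$
For smooth $\theta$, Taylor's formula gives
$$b_p(C_\theta)\lesssim(1+|\theta'|_\infty+|\theta''|_\infty)/m. \tag{4.2}$$

Let $\mathcal R_n(\theta)=\mathbb E\|C_{m,n}-C_\theta\|_1$, for samples from $C_\theta$. For fixed $n$, both $\mathcal R_n(\theta)$ and $b_p(C_\theta)$ are continuous in $\theta$. So the sets
$$\Theta_k=\{\theta:\mathcal R_n(\theta)\le k\,(b_p(C_\theta)+\delta_n)\text{ for all }n\ge k\}$$
are closed, and by assumption they cover $\Theta$. By Baire's theorem, some $\Theta_k$ contains a closed ball of $\Theta$ with radius $2a>0$ and smooth centre $\theta_0$, where $|\theta_0|_\infty+2a\le1/2$.

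Fix $0<\eta\le1/8$. For large $n$ in the subsequence, put $\lambda=\lceil\eta m/\sqrt n\rceil$ and
$$\tau(u)=u+\frac{\sin2\pi u}{2\pi\sqrt n},\qquad\theta_1(u)=\theta_0(u)+a\sin2\pi\lambda u,\qquad\theta_2=\theta_1\circ\tau .$$
Both $\theta_1$ and $\theta_2$ lie in the ball. By (4.2), both have $b_p\le A_1\eta^2m/n$, where $A_1$ depends only on $\theta_0$ and $a$.

If $(U,V)\sim C_{\theta_1}$, then $(\tau^{-1}(U),V)$ has likelihood ratio $\tau'(u)$ with respect to $C_{\theta_2}$. This transformation leaves the ranks unchanged. For $n$ observations the $\chi^2$-divergence is $(1+\frac1{2n})^n-1<1$. Hence the laws of $C_{m,n}$ under the two copulas are within total variation distance $1/2$. By the triangle inequality,
$$\mathcal R_n(\theta_1)+\mathcal R_n(\theta_2)\ge\tfrac12\|C_{\theta_1}-C_{\theta_2}\|_1=\tfrac1{12}|\theta_1-\theta_2|_1 .$$
Let $x=\lambda/\sqrt n$, so that $\eta m/n\le x\le1/4$. For $\lambda\ge2$,
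$$\int|\sin2\pi u\,\cos2\pi\lambda u|\,du\ge\int\sin^22\pi u\,\cos^22\pi\lambda u\,du=\tfrac14 .$$
Taylor's formula now gives
$$|\theta_1-\theta_2|_1\ge a\Big(\frac x4-\frac{x^2}2\Big)-\frac{|\theta_0'|_\infty}{\sqrt n}\ge\frac{a\eta m}{16n}$$
for large $n$. Since $\theta_1,\theta_2\in\Theta_k$ and $\delta_n=o(m/n)$, we conclude that $a\eta/192\le2kA_1\eta^2$. This is false for small $\eta$. ∎

Consistency holds well beyond $m=n$.

**Theorem 4.4.** *Let $1\le p<\infty$ and $m\to\infty$. The following are equivalent.*

1. *$\|C_{m,n}-C\|_p\to0$ almost surely for every copula.*
2. *$\|C_{m,n}-C\|_p\to0$ in probability for every copula.*
3. *$m=o(n^2)$ if $p\le2$, and $m=o(n^{p/(p-1)})$ if $p>2$.*

*Proof.* Clearly (1) implies (2). Assume (2). Since $\|C_{m,n}-C\|_1\le2$, the mean $L^1$-error tends to zero. Lemma 4.1 for $\Pi$ gives $\sigma\to0$, that is, $m=o(n^2)$.

Next take $C=\max(u+v-1,0)$, for which $R_n=1$. For large $n$, Markov's inequality gives $\Psi_1(1/2)\ge1/2$. So on $[1-1/m,1]\times[1/2,1]$,
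$$\hat g\ge\frac12w_n(u)=\frac m{2n}u^{m-1}\ge\frac m{2en}.$$
Hence $\|C_{m,n}-C\|_p\ge(2m)^{-1/p}\big(m/(2en)-1\big)$. This forces $m^{1-1/p}/n\to0$, and (3) follows.

Now assume (3), so that $\sigma\to0$. We first show that $|w-1|_p\to0$. We have $w-1=(B\epsilon)'$, where $\epsilon(s)=\lfloor ns\rfloor/n-s\in(-1/n,0]$. Hence
$$|w-1|\le\sigma^2\chi,\qquad\chi=\min(\sqrt m,1/\varphi).$$
For $p>2$, this gives $|w-1|_p=O(m^{1-1/p}/n)\to0$. For $p\le2$, note that $\chi$ has total variation at most $2\sqrt m$. Integration by parts gives $|\int(w-1)\chi|\le2\sigma^2$, and so
$$|w-1|_2^2\le\sigma^2\int(w+1)\chi\le\sigma^2(2\pi+2\sigma^2)\to0 .$$
Since $0\le\hat g\le w$, we have $|\hat g-K|\le\min(|\hat g-K|,1)+|w-1|$. It therefore suffices to prove (1) for $p=1$.

Let $\gamma:\mathbb I^2\to\mathbb I$ be $\ell$-Lipschitz in $u$. Let $d_n$ be the maximum over $k$ of $|U_{(k)}-k/n|$ and $|V_{(k)}-k/n|$. In the sum defining $\hat g$, replace $\Psi_{R_k}(v)$ successively by $1\{V_{[k]}\le v\}$, $K(U_{(k)},v)$, $\gamma(U_{(k)},v)$ and $\gamma(u,v)$. By (4.1),
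$$|\hat g-K|_1\le(1+\ell)(m^{-1/2}+d_n)+X_n+\frac1n\sum_k\int|K-\gamma|(U_k,v)\,dv+|w-1|_1+|K-\gamma|_1, \tag{4.3}$$
where
$$X_n=\Big|\sum_kw_k(u)\big(1\{V_{[k]}\le v\}-K(U_{(k)},v)\big)\Big|_1 .$$
Given the $U_k$, the mean of $X_n$ is at most
$$\int\Big(\sum_kw_k^2\Big)^{1/2}\le\int(\kappa w/n)^{1/2}\le\sqrt\pi\,\sigma .$$
Changing one $V_{[k]}$ changes $X_n$ by at most $1/n$. McDiarmid's inequality [9] thus gives $\mathbb P(X_n>\sqrt\pi\sigma+\sqrt{\ln n/n})\le n^{-2}$, so $X_n\to0$ almost surely.

By the Glivenko–Cantelli theorem and the strong law of large numbers, (4.3) yields $\limsup|\hat g-K|_1\le2|K-\gamma|_1$ almost surely. Let $\gamma$ run through a sequence converging to $K$ in $L^1$. ∎

**Corollary 4.5.** *Let $1\le p\le2$ and $m\to\infty$.*

1. *If $m=o(n^2)$, then $\zeta_1(C_{m,n})\to\zeta_1(C)$ and $r(C_{m,n})\to r(C)$ almost surely for every copula.*
2. *Suppose $b_p=O(m^{-s/2})$ for some $1\le s\le2$, and take $m\asymp n^{2/(2s+1)}$. Then $\mathbb E\|C_{m,n}-C\|_p^2=O(n^{-2s/(2s+1)})$. The same bound holds for the mean square errors of $\zeta_1(C_{m,n})$ and $r(C_{m,n})$.*
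3. *If $0<r(C)<1$, then $\liminf n^{2/5}\,\mathbb E\|C_{m,n}-C\|_p>0$ for every diverging sequence of degrees.*

*Proof.* Part 1 is Theorem 4.4 with $p=2$. Part 2 follows from (3.7), because for $m\le n$ the errors in both measures are at most $18\|C_{m,n}-C\|_1$.

For part 3, consider first those $n$ with $m\le n^{2/3}$. By Theorem 4.2 and Lemma 3.2, the mean error is at least a positive multiple of $1/m+\sigma\ge n^{-2/5}$. For the other $n$ we have $\sigma\ge n^{-1/3}$, and Lemma 4.1 applies. ∎

If $C$ has a bounded Hessian, then $K$ is Lipschitz and $b_p=O(m^{-1/2})$. For $1\le p\le2$, the degree $m\asymp n^{2/3}$ then gives the mean rate $n^{-1/3}$, compared with $(\ln\ln n/n)^{1/(6p)}$ in [11]. The mean square errors of $\zeta_1$ and $r$ become $O(n^{-2/3})$, compared with $O((\ln\ln n/n)^{1/3})$.

If $C$ is three times continuously differentiable on $\mathbb I^2$, Taylor's formula gives $b_p=O(1/m)$. For $1\le p\le2$, the degree $m\asymp n^{2/5}$ then gives the mean rate $n^{-2/5}$. By part 3, no diverging degree does better when $0<r(C)<1$.

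Finally, suppose that $K$ is Lipschitz in $u$, uniformly in $v$. Then $r(C)<1$, and we may take $\gamma=K$ in (4.3). Taking expectations and using Lemma 4.1 shows that the empirical beta copula satisfies $\mathbb E\|C_{n,n}-C\|_1\asymp n^{-1/4}$.
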